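# The Cost of Learning Shallow Decision Trees with Large Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ordyniak, Paesani, and Szeider (IJCAI 23) proved that learning a decision tree (DT) of depth at most $d$ is fixed-parameter tractable parameterized by $d$ and the maximum difference $\delta$, even if the features range over unbounded domains. Their running time is doubly exponential in $d$, also for constant $\delta$. We ask how far this dependence can be lowered.

Our main result is that, for every fixed $k\ge2$, the Exponential Time Hypothesis excludes time $2^{o((d/\log d)^k)}$ times a polynomial on data with unbounded domains and maximum difference at most $2k+3$. The construction also gives, unconditionally, data sets of this maximum difference with $2^{\Omega((d/\log d)^k)}$ examples that have no DT of depth $d$ although every proper subset has one. An accompanying algorithm shows that both bounds are close to optimal. Under the hypothesis, the best dependence on the depth for fixed $\delta\geq 7$ is $2^{d^{\delta/2\pm O(1)}}$.

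## 1 Introduction

The depth of a decision tree (DT) bounds the number of tests needed to make a prediction, and hence to explain it. Finding optimal DTs is NP-hard [Hyafil and Rivest, 1976], which has prompted a search for properties of the data that make the task feasible. We study the following problem.

MINIMUM DECISION TREE DEPTH (DTD): given a set $E$ of positive and negative examples over integer-valued features and an integer $d$, find a DT of minimum depth for $E$, or report that $E$ has no DT of depth at most $d$.

Ordyniak and Szeider [2021] showed that DTD is W[2]-hard parameterized by $d$. They obtained fixed-parameter tractability by adding two parameters: the domain size, and the *maximum difference* $\delta_{\max}$, which is the largest number of features on which a positive and a negative example disagree. Eiben *et al.* [2023] then removed the domain size from the parameterization. Their algorithm treats a DT of depth $d$ as a DT of size about $2^d$, and its running time is doubly exponential in $d$ even for constant $\delta_{\max}$.

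Related work covers few features [Kobourov *et al.*, 2023], tree ensembles [Komusiewicz *et al.*, 2023], other model types [Ordyniak *et al.*, 2026], and outliers and kernelization [Gahlawat and Zehavi, 2024]. However, for constant $\delta_{\max}$, the strongest lower bound on the dependence on $d$ that we know from the literature is single-exponential. It follows by applying Ordyniak and Szeider's reduction to VERTEX COVER. This leaves room for an algorithm that takes, say, $2^{O(d^2)}$ times a polynomial for every constant maximum difference.

We rule out such an algorithm under the Exponential Time Hypothesis (ETH), whatever power of $d$ replaces the square. Throughout, domains are unbounded.

- *For every fixed $k\ge2$, DTD with $\delta_{\max}\le 2k+3$ cannot be solved in time $2^{o((d/\log d)^k)}\|E\|^{O(1)}$ unless the ETH fails. This remains true if an additive error of $\log d$ in the depth is allowed (Theorem 2).*

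So allowing examples to differ in two more features raises the degree in the exponent by one. The degree of the polynomial in $\|E\|$ may depend on $k$.

The algorithm of Eiben *et al.* rests on *pool sets*, small sets of examples that certify that a given tree pattern cannot work. Our construction also limits how small a set of examples can be if it must certify that no tree of depth $d$ works.

- *For every fixed $k\ge1$ and all large $d$, there is a data set with $\delta_{\max}\le2k+3$ and $2^{\Omega((d/\log d)^k)}$ examples that has no DT of depth at most $d$, while all its proper subsets have one (Theorem 3).*

Finally, we show that the rate of one degree per two features is the correct one.

- *For every fixed $\delta\ge2$, DTD with $\delta_{\max}\le\delta$ can be solved in time $2^{O(d^{\lfloor\delta/2\rfloor+1})}\|E\|^{O(1)}$, and every no-instance contains a no-instance with $2^{O(d^{\lfloor\delta/2\rfloor+1})}$ examples (Theorem 10).*

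| | dependence on $d$ | source |
|---|---|---|
| achievable | $2^{2^{O(d)}}$ | Eiben *et al.* [2023] |
| achievable | $2^{O(d^{\lfloor\delta/2\rfloor+1})}$ | Theorem 10 |
| excluded under the ETH | $2^{o((d/\log d)^{\lceil\delta/2\rceil-2})}$ | Theorem 2 |
| excluded under the ETH | $2^{o(d)}$ | via Ordyniak and Szeider [2021] |

Table 1: DTD with unbounded domains and $\delta_{\max}\le\delta$, for fixed $\delta\ge7$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The ETH states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$. It implies that 3-COLORING on $n$-vertex graphs cannot be solved in time $2^{o(n)}$ [Impagliazzo *et al.*, 2001]. For background on parameterized complexity, see Cygan *et al.* [2015].

### 2.1 Classification Problems

An *example* assigns an integer to each of finitely many *features*. A *classification instance (CI)* is a finite set $E$ of examples, each labelled positive or negative. Its encoding length is $\|E\|$. A set of examples is *uniform* if it does not contain both labels. In our constructions, an example has value $0$ on every feature for which no value is specified. We write $\mathbf 1_z$ for the vector that is $1$ on the feature $z$ and $0$ elsewhere.

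### 2.2 Decision Trees

A *test* consists of a feature $f$ and an integer threshold $\theta$. It divides a set $Y$ of examples into the two *sides* $Y[f\le\theta]$ and $Y[f>\theta]$. A *DT* is a rooted binary tree with a test at each inner node and a label at each leaf. It is a DT *for* $Y$ if every example of $Y$ reaches a leaf with its own label.

The *depth* of a node is the number of tests above it, and the depth of a DT is the largest depth of a leaf. (Eiben *et al.* also count the leaf, which changes $d$ by one.) We write $h(Y)$ for the minimum depth of a DT for $Y$. A CI $Y$ with $h(Y)>d$ is a *$d$-obstruction*, and it is *minimal* if no proper subset is one.

We also need a version of depth in which some errors may be paid for. Let $Y$ be a CI with a distinguished subset, its *core*, and let $\pi\ge0$ be an integer. The *penalty* of a leaf is

- $0$ if the examples reaching it are uniform;
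- $\pi$ if they are not, but the core examples among them are;
- $\infty$ otherwise.

The *$\pi$-cost* of a DT on $Y$ is the maximum, over its leaves, of depth plus penalty. Leaf labels are ignored here. Let $h_\pi(Y)$ be the minimum $\pi$-cost of a DT on $Y$. The following facts are immediate from the definition.

**Observation 1.** *(i) $h_\pi(Y)\le h(Y)$. (ii) The cost of a DT does not increase when we remove examples from $Y$ or from its core. (iii) Every test has a side $Y'$ with $h_\pi(Y')\ge h_\pi(Y)-1$. (iv) If $\pi\le\pi'$, then $h_\pi(Y)\ge h_{\pi'}(Y)-(\pi'-\pi)$.*

## 3 Lower Bounds

In this section we prove the following two theorems.

**Theorem 2.** *Let $k\ge2$ be fixed. Unless the ETH fails, no algorithm running in time $2^{o((d/\log d)^k)}\|E\|^{O(1)}$ can distinguish $h(E)\le d$ from $h(E)>d+\log d$ for CIs $E$ with $\delta_{\max}(E)\le2k+3$.*

**Theorem 3.** *Let $k\ge1$ be fixed. For every sufficiently large $d$, there is a minimal $d$-obstruction with maximum difference at most $2k+3$ and with $2^{\Omega((d/\log d)^k)}$ examples.*

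Both proofs use a gadget that we call a *selector*. It is a CI with $N$ disjoint subsets, its *ports*, such that deleting any one port lowers the optimal depth substantially. A selector thus acts as a disjunction of $N$ conditions, although each of its examples has few non-zero features.

With such a disjunction we can force a DT to commit to one of roughly $N$ options. We chain $\Theta(t)$ commitments and then use the disjunction again to check the resulting sequence. This yields a selector with $N^{\Theta(t)}$ ports. The depth grows only by an additive $O(t\log t)$, and the bound on the number of non-zero features per example grows by one. After $k$ rounds we have $2^{t^k}$ ports at depth $O(t\log t)$.

### 3.1 Selectors

All our CIs share a special feature $u$. The *weight* of an example is the number of features other than $u$ on which it is non-zero. Let $X$ be a CI partitioned into a core $A_0$ and *ports* $A_1,\dots,A_N$. We say that $X$ has *rank $j$* if

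- the core is non-uniform and contains all negative examples;
- negative examples have weight at most $j$, port examples have weight at most $j+1$, and all examples have weight at most $j+2$.

A CI of rank $j$ has maximum difference at most $j+(j+2)+1=2j+3$.

For integers $H,\varepsilon,G\ge0$, we call $X$ an *$(N,H,\varepsilon,G)$-selector* if

- **(S1)** $h(X\setminus A_c)\le H$ for every $c\in[N]$, and
- **(S2)** $h_G(X)\ge H-\varepsilon+G$.

Condition (S2) says that the whole of $X$ requires depth about $H+G$, and that the ports cannot be separated from a non-uniform core much earlier than at depth $H$ without paying for it.

Our first selector uses the encoding of HITTING SET by Ordyniak and Szeider [2021].

**Lemma 4.** *For all $N\ge2$, $G\ge1$, and $H\ge(N-1)G$, there is an $(N,H,0,G)$-selector of rank $0$, constructible in time polynomial in $H$.*

*Proof.* Take disjoint sets of binary features $F_0,F_1,\dots,F_N$ with $|F_0|=H-(N-1)G$ and $|F_c|=G$ for $c\in[N]$. The only negative example is the zero vector. The core consists of this example, all $\mathbf 1_z$ with $z\in F_0$, and all $\mathbf 1_z+\mathbf 1_{z'}$ with $z,z'$ from two different sets among $F_1,\dots,F_N$. The port $A_c$ is $\{\mathbf 1_z\mid z\in F_c\}$.

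Testing the $H$ features outside $F_c$ one after another gives (S1). For (S2), consider the leaf reached by the zero vector. If its penalty is finite, then the path to it tests all of $F_0$ and all of at least $N-1$ of the sets $F_1,\dots,F_N$. So its depth is at least $H$. If its penalty is $0$, then the path tests all $H+G$ features. ∎

Next we describe how a selector is attached to other features. A *colored set* $O$ is a finite set of pairs $(v,c)$, where $v$ is a vector over features not used by $X$, and $c\in\{0,\dots,N\}$ is a *color*. Define
$$O\otimes X=\{(v,x)\mid (v,c)\in O,\ x\in A_c\}.$$
The example $(v,x)$ has the label of $x$, and it is in the core if $x\in A_0$. If some color $c\in[N]$ is missing from $O$, then (S1) gives $h(O\otimes X)\le H$.

For the converse, we measure how long an adversary can keep all colors alive. A test divides $O$ according to the vectors $v$. We say that $O$ is *$0$-resistant* if it contains the color $0$. For $\lambda\ge1$, it is *$\lambda$-resistant* if it contains all colors $0,\dots,N$ and every test has a $(\lambda-1)$-resistant side.

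**Lemma 5.** *Let $X$ be an $(N,H,\varepsilon,G)$-selector, let $O$ be $\lambda$-resistant, and let $\lambda\le\pi\le G$. Then $h_\pi(O\otimes X)\ge H-\varepsilon+\lambda$.*

*Proof.* Observation 1(iv) gives $h_\pi(X)\ge H-\varepsilon+\pi$. It therefore suffices to show that every DT $T$ has $\pi$-cost at least $h_\pi(X)-\pi+\lambda$ on $O\otimes X$. We prove this by induction on $T$, for every partitioned CI $X$, every $\lambda\le\pi$, and every $\lambda$-resistant $O$.

Let $T$ be a leaf of finite penalty. Since $O$ contains the color $0$, the core of $X$ is uniform, and so $h_\pi(X)\le\pi$. This proves the claim if the penalty is $\pi$ or if $\lambda=0$. Otherwise $O\otimes X$ is uniform and $O$ contains all colors. Then $X$ is uniform, $h_\pi(X)=0$, and the claim holds again.

If the root of $T$ tests a feature of $X$, we apply induction to the side given by Observation 1(iii). Otherwise the test acts only on $O$, and we apply induction to a side that is $\max(\lambda-1,0)$-resistant. In both cases the bound drops by at most one, and the root adds one. ∎

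### 3.2 Composing Selectors

Let $\ell\ge1$ and $n\le N$. A *choice* is a tuple $\sigma\in[n]^\ell$. A *table* has rows $1,\dots,M$ and columns $1,\dots,N$. Each entry is either $\bot$ or a set of conditions of the form "$\sigma_i=p$", and all entries in column $N$ are $\bot$. A choice *satisfies* an entry if the entry is not $\bot$ and all its conditions hold.

The next lemma is the central step. It turns a table into a CI whose shallow DTs correspond to choices that satisfy an entry in every row.

**Lemma 6.** *Let $b,\kappa,L,B$ be positive integers with*
$$b<\kappa,\qquad \ell\le2^{b-1},\qquad L+b+3\kappa\ell\le B,\qquad B+\kappa<2^b.$$
*Suppose we are given a table and, for every $H$ with $L\le H\le B$, an $(N,H,\varepsilon,2\kappa)$-selector $X_H$ of rank $j$. Then we can construct a CI $E$ of rank $j+1$, with ports $E_1,\dots,E_M$, that has the following properties.*

*(a) Let $\sigma$ be a choice and $I\subseteq[M]$. Suppose that the rows can be partitioned into at most $2^b$ intervals, each of which is contained in $I$ or has a column in which $\sigma$ satisfies all entries of the interval. Then $h(E\setminus\bigcup_{r\in I}E_r)\le B$.*

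*(b) Suppose that every choice has a row in which it satisfies no entry. Then $h_\kappa(E)\ge B-\varepsilon'+\kappa$, where $\varepsilon'=\varepsilon+3b+1$.*

*The construction takes time polynomial in $2^B$, $M$, $N$, and the sizes of the selectors.*

*Proof.* Set $e=B-L-b-3\kappa\ell\ge0$. For $i\in[\ell]$, set
$$H_i=B-e-3\kappa i,\qquad s_i=H_i+2\kappa.$$
Note that $H_\ell=L+b$. For all $i\in[\ell]$ and $p\in[n]$, introduce a *bundle* $Z_{i,p}$ of $\kappa$ new features. Let $Z_i=\bigcup_pZ_{i,p}$ and $Z=\bigcup_iZ_i$. We refer to $i$ as a *phase*. A DT will express $\sigma_i=p$ by testing all of $Z_{i,p}$.

**Locks and the checker.** Let $D_i=\{0\}\cup\{\mathbf 1_z\mid z\in Z_i\}$. The *lock* of phase $i$ is the colored set consisting of

- $(v,c)$ for all $v\in D_i$ and all $c\in\{0\}\cup\{n+1,\dots,N\}$;
- $(\max(v,\mathbf 1_z),c)$ for all $v\in D_i$, $c\in[n]$, and $z\in Z_{i,c}$, where the maximum is coordinatewise.

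Let $w$ be another new feature, and let $v_r=r\cdot\mathbf 1_w$. The *checker* is the colored set consisting of the following pairs, for each row $r$:

- $(v_r,0)$, and $(v_r,c)$ for each column $c$ whose entry in row $r$ is $\bot$;
- $(v_r+\mathbf 1_z,c)$ for each column $c$, each condition "$\sigma_i=p$" in the entry $(r,c)$, and each $z\in Z_{i,p}$.

For a colored set $O$ and $F\subseteq Z$, let $O-F$ consist of the pairs whose vector is zero on $F$.

**Claim 7.** *Let $O$ be the lock of phase $i$, and suppose that $F\subseteq Z_i$ contains no bundle. Then $O-F$ is $\max(2\kappa-|F|,0)$-resistant.*

*Proof.* We describe an adversary that maintains the set $F$ and a vector $v\in D_i$, initially $v=0$. It keeps alive all pairs whose vector agrees with $v$ on $F$.

When a feature $z\in Z_i$ is tested, the adversary adds $z$ to $F$. If this makes $F$ contain a bundle for the first time, it replaces $v$ by $\mathbf 1_z$, which agrees with the old $v$ on the old $F$. At every test it moves to the side containing $v$. Hence the pair $(v,0)$ always survives.

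While $|F|<2\kappa$, the set $F$ contains at most one bundle, and we check that all other colors survive too. A color $c>n$ is represented by $(v,c)$. If $c\le n$ and there is a $z'\in Z_{i,c}\setminus F$, then $c$ is represented by $(\max(v,\mathbf 1_{z'}),c)$. If $Z_{i,c}\subseteq F$, then $v=\mathbf 1_z$ for some $z\in Z_{i,c}$, so $(v,c)$ belongs to the lock. ∎

**Claim 8.** *Let $O$ be the checker, and let $\sigma$ satisfy no entry of row $r$. If $F\subseteq Z$ has $\xi$ features outside $\bigcup_iZ_{i,\sigma_i}$, then $O-F$ is $\max(\kappa-\xi,0)$-resistant.*

*Proof.* The adversary always moves to the side containing $v_r$. This preserves the color $0$ and all colors whose entry in row $r$ is $\bot$. Every other color $c$ has a condition "$\sigma_i=p$" in row $r$ that is false. The color $c$ survives until all of $Z_{i,p}\setminus F$ has been tested, which takes at least $\kappa-\xi$ tests. ∎

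**Construction of $E$.** A *lock piece* of phase $i$ is the product of the lock of phase $i$ with $X_{H_i}$. A *checker piece* is the product of the checker with $X_L$. We arrange many pieces in a sequence, defined as follows.

- $C_{\ell+1}$ is a single checker piece.
- A *group* of phase $i$ is a lock piece of phase $i$ followed by $2^b-1$ copies of $C_{i+1}$.
- $C_i$ is a sequence of $2^{2\kappa-b}$ groups of phase $i$. It thus has $2^{2\kappa}$ *parts*, each a lock piece or a copy of $C_{i+1}$.
- The full sequence consists of $2^e$ copies of $C_1$.

The pieces share the feature $u$ and the features in $Z$. Each piece receives *private* copies of all its other features, including $w$. We shift the values of $u$ within each piece so that the pieces occupy disjoint intervals of values, in the order of the sequence.

Finally, we *stretch* the features in $Z$. If an example has value $1$ on $z\in Z_i$, we replace it by one copy for each value of $z$ in $[2^{s_i}]$ of the appropriate parity: odd if the example is positive, and even if it is negative. For an example with two such features we take all combinations.

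The resulting CI is $E$. The port $E_r$ consists of the examples that arise from the pair $(v_r,N)$ in some checker piece. All other examples form the core.

The vectors of color $0$ and the vectors $v_r$ have at most one non-zero feature. All other vectors have at most two, and they are only combined with port examples of a selector. Hence $E$ has rank $j+1$. There are at most $2^B$ pieces, and stretching multiplies the number of examples by at most $2^{2B}$. This gives the time bound.

**Proof of (a).** We describe a DT. It starts with $e$ tests on $u$ that isolate a copy of $C_1$.

Having isolated a copy of $C_i$ with $i\le\ell$, at depth $e+3\kappa(i-1)$, the DT tests $z\le0$ for each $z\in Z_{i,\sigma_i}$ in turn. On each side $z>0$, at least $s_i$ further tests are available. They suffice to determine the value of $z$, whose parity gives the label. On the remaining examples, $2\kappa$ tests on $u$ isolate a part of $C_i$. If the part is a lock piece, then the color $\sigma_i$ has disappeared, and (S1) completes the DT at depth $e+3\kappa i+H_i=B$. Otherwise we continue with the next phase.

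A checker piece is reached at depth $e+3\kappa\ell=B-L-b$, with all bundles $Z_{i,\sigma_i}$ known to be zero. Now $b$ tests on $w$ isolate one of the given intervals of rows. In this interval some color is missing. It is $N$ if the interval is contained in $I$, and it is the satisfied column otherwise. By (S1), $L$ further tests suffice.

**Proof of (b).** Assume that some DT $T$ has $\kappa$-cost less than $B-\varepsilon'+\kappa$ on $E$. In particular, its depth is less than $2^b-1$.

We follow a path from the root of $T$. Call a piece *inside* if all its examples satisfy the outcomes of the tests on $u$ made so far. At a test on $u$, the path takes a side that keeps the largest number of checker pieces inside. At any other test, it takes the side containing the value $0$.

Call a piece *fresh* if it is inside and none of its private features has been tested. Every example of a fresh piece that is zero on the tested features of $Z$ reaches the current node. Among any $2^b-1$ pieces that are inside, at least one is fresh.

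The total number of checker pieces is
$$2^{e}\bigl(2^{2\kappa}(1-2^{-b})\bigr)^\ell\ \ge\ 2^{e+2\kappa\ell-1},$$
because $\ell\le2^{b-1}$. A test on $u$ splits at most one piece. So if $m$ checker pieces are inside before the test, at least $\lfloor m/2\rfloor$ are inside after it. Put
$$\tau_i=e+2\kappa i-2b-1\ \ge\ 1.$$
After at most $\tau_i$ tests on $u$, at least $2^{2b+2\kappa(\ell-i)}$ checker pieces are inside.

In particular, as long as at most $\tau_\ell$ tests on $u$ have been made, there is a fresh checker piece. Its examples arising from $(v_1,0)$ are non-uniform, lie in the core, and reach the current node. So this node is not a leaf. For each $i\in[\ell]$ we can therefore define *checkpoint $i$* as the node reached directly after the $\tau_i$-th test on $u$.

At checkpoint $i$ there is also a fresh lock piece of phase $i$. Indeed, a group of phase $i$ contains at most $2^{b+2\kappa(\ell-i)}$ checker pieces, so at least $2^b$ of these groups contain a checker piece that is inside. For each of them except the first, the lock piece lies between two pieces that are inside, and is therefore inside itself.

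We now show by induction on $i$ that the path tests a whole bundle of phase $i$ before checkpoint $i$. Assume this for all earlier phases, and let $F$ be the set of features of $Z_i$ tested before checkpoint $i$. The depth of checkpoint $i$ is at least
$$\tau_i+(i-1)\kappa+|F|\ =\ B-H_i-\kappa-2b-1+|F|.\tag{1}$$
Consequently, the subtree $T_i$ rooted at checkpoint $i$ has depth less than $s_i$.

It follows that $T_i$ cannot exploit the stretching of the phases $i'\le i$. To see this, note that $T_i$ has fewer than $2^{s_i-1}\le2^{s_{i'}-1}$ inner nodes. So for each $z\in Z_{i'}$ there are values $2m-1,2m\in[2^{s_{i'}}]$ that no test of $T_i$ on $z$ separates. Keep only the examples whose value on $z$ is $0$ or one of these two. On them, every test of $T_i$ on $z$ acts as a test on the original binary feature. Hence lower bounds for unstretched pieces apply to $T_i$, both for lock pieces of phase $i$ and, if $i=\ell$, for checker pieces.

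Suppose that $F$ contains no bundle. All examples of lock pieces are in the core of $E$. So $T_i$, with suitable leaf labels, is a DT for those examples of a fresh lock piece of phase $i$ that are zero on $F$. By Claim 7, Lemma 5 with $\pi=2\kappa$, and Observation 1(i), its depth is at least $H_i-\varepsilon+2\kappa-|F|$. Adding (1), we find that $T$ has depth at least
$$B-\varepsilon-2b-1+\kappa\ >\ B-\varepsilon'+\kappa,$$
a contradiction. This completes the induction.

Thus there is a choice $\sigma$ such that all bundles $Z_{i,\sigma_i}$ are tested before checkpoint $\ell$. Let $\xi$ be the number of other features of $Z$ tested before it. The depth of checkpoint $\ell$ is at least
$$\tau_\ell+\ell\kappa+\xi=B-L-3b-1+\xi.$$
By hypothesis, $\sigma$ satisfies no entry of some row. Consider a fresh checker piece. Its core as a product is contained in the core of $E$. Hence Claim 8, Lemma 5 with $\pi=\kappa$, and Observation 1(ii) show that $T_\ell$ has $\kappa$-cost at least $L-\varepsilon+\kappa-\xi$ on the examples that reach it. So $T$ has $\kappa$-cost at least $B-\varepsilon'+\kappa$, which contradicts our assumption. ∎

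### 3.3 Iterating the Composition

Fix $k\ge1$, and let $t$ be a multiple of $4$ that is sufficiently large in terms of $k$. Constants in $O$-notation may depend on $k$. For $0\le j\le k$, define
$$b=\lceil3\log t\rceil,\qquad \varepsilon_j=j(3b+1),\qquad G_j=2^{k-j}(\varepsilon_k+b).$$
Further, let $N_0=2t+1$ and $L_0=2tG_0$, and for $j\ge1$ let
$$N_j=2^{t^j},\qquad L_j=L_{j-1}+b+12tG_j.$$
We have $G_0=O(\log t)$ and $L_k=O(t\log t)$. Hence, for large $t$, we have $L_k\le t^2$ and $16t^2+G_0<2^b$. The numerical conditions of Lemma 6 therefore hold whenever
$$\kappa=G_j,\qquad L=L_{j-1},\qquad \ell\le4t,\qquad L_j\le B\le t^2.\tag{2}$$

**Lemma 9.** *For all $0\le j\le k$ and $L_j\le H\le t^2$, an $(N_j,H,\varepsilon_j,G_j)$-selector of rank $j$ can be constructed in time $2^{O(t^j+H)}$.*

*Proof.* We use induction on $j$, starting from Lemma 4. If $j=1$, let $\ell=t$ and $n=2$. If $j\ge2$, let $\ell=2t$ and $n=\sqrt{N_{j-1}}$. In both cases $\ell n<N_{j-1}$ and $n^\ell=N_j$.

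We define a table with $N_{j-1}$ columns. Its rows are the tuples $\omega\in[n]^\ell$ in lexicographic order. We identify its first $\ell n$ columns with the pairs $(i,p)\in[\ell]\times[n]$. The entry in row $\omega$ and column $(i,p)$ is the single condition "$\sigma_i=p$" if $\omega_i\ne p$. All other entries are $\bot$.

Apply Lemma 6 with the parameters (2) and $B=H$ to the selectors of rank $j-1$. This is possible because $G_{j-1}=2G_j$.

A choice $\sigma$ satisfies no entry of row $\sigma$, so part (b) gives (S2). For (S1), fix $\sigma$. Classify the rows $\omega\ne\sigma$ by the first position $i$ with $\omega_i\ne\sigma_i$ and by whether $\omega_i<\sigma_i$. This gives at most $2\ell$ intervals. On an interval with position $i$, the choice $\sigma$ satisfies all entries of column $(i,\sigma_i)$. Since $2\ell+1\le2^b$, part (a) with $I=\{\sigma\}$ gives (S1). The time bound follows from Lemma 6. ∎

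We can now prove both theorems.

*Proof of Theorem 3.* Given $d$, choose the largest multiple $t$ of $4$ for which $L_k\le d$. Then $t=\Omega(d/\log d)$, and $d\le t^2$ if $d$ is large. Let $X$ be the selector of rank $k$ given by Lemma 9 for $H=d$.

By (S2), we have $h(X)\ge d-\varepsilon_k+G_k>d$. So $X$ contains a minimal $d$-obstruction, whose maximum difference is at most $2k+3$. By (S1), this obstruction meets each of the $2^{t^k}$ disjoint ports. ∎

*Proof of Theorem 2.* We reduce from 3-COLORING, using the standard device of grouping vertices [Chen *et al.*, 2006; Cygan *et al.*, 2015]. By adding isolated vertices, we may assume that the input graph has $t^k$ vertices, where $t$ is a large multiple of $4$. This increases the number of vertices by at most a constant factor.

Partition the vertices into $\ell=4t$ sets $V_1,\dots,V_\ell$ of size $t^{k-1}/4$. Number the 3-colorings of each set by $[n]$, where $n=3^{t^{k-1}/4}$. Note that $n^2<N_{k-1}$.

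We define a table with $N_{k-1}$ columns. Its rows are the pairs $i<i'$ in $[\ell]$, so it has at most $16t^2\le2^b$ rows. We identify its first $n^2$ columns with the pairs $(p,p')\in[n]^2$. The entry in row $(i,i')$ and column $(p,p')$ consists of the conditions "$\sigma_i=p$" and "$\sigma_{i'}=p'$", provided that coloring $p$ of $V_i$ and coloring $p'$ of $V_{i'}$ together properly color the subgraph induced by $V_i\cup V_{i'}$. All other entries are $\bot$. The graph is 3-colorable if and only if some choice satisfies an entry in every row.

Let $d=L_k$. Apply Lemma 6, with the parameters (2) for $j=k$ and $B=d$, to the selectors of rank $k-1$ from Lemma 9. We obtain a CI $E$ of rank $k$, so $\delta_{\max}(E)\le2k+3$.

If the graph is 3-colorable, then part (a), with $I=\emptyset$ and one interval per row, gives $h(E)\le d$. Otherwise part (b) gives
$$h(E)\ \ge\ d-\varepsilon_k+G_k\ =\ d+b\ >\ d+\log d.$$

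Since $k\ge2$, the construction time and $\|E\|$ are at most $2^{O(t^{k-1}+t\log t)}=2^{o(t^k)}$. Moreover, $d/\log d=O(t)$. An algorithm as in the theorem would therefore solve 3-COLORING in time $2^{o(t^k)}$, contradicting the ETH. ∎

## 4 An Almost Matching Algorithm

We now show that the degree in Theorems 2 and 3 can be raised by at most an additive constant.

**Theorem 10.** *Let $\delta\ge2$ be fixed, and let $r=\lfloor\delta/2\rfloor$. Given $d\ge1$ and a CI $E$ with $\delta_{\max}(E)\le\delta$, we can compute in time $2^{O(d^{r+1})}\|E\|^{O(1)}$ either a DT of depth at most $d$ for $E$, or a $d$-obstruction $P\subseteq E$ with $|P|\le2^{O(d^{r+1})}$.*

Running this algorithm for increasing depths solves DTD. Applied to a minimal $d$-obstruction, it must return the whole input, so the theorem also bounds the size of such obstructions.

We may assume that $E$ is non-uniform. Shift the features so that one example is the zero vector. Then every example has at most $2\delta$ non-zero features. For a set $Y$ of examples, let $\mathrm{nz}(Y)$ be the set of features that are non-zero on some example of $Y$. Let $Y_z$ be the set of examples of $Y$ that are non-zero on $z$.

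**Lemma 11.** *In polynomial time we can find a set $U$ of $O(\delta^2)$ features such that any positive and any negative example have at most $r$ common non-zero features outside $U$.*

*Proof.* Start with $U=\emptyset$. While some pair violates the condition, record the set of its common non-zero features outside $U$, and then add all non-zero features of both examples to $U$. The recorded sets $J_1,J_2,\dots$ are disjoint, and each has more than $\delta/2$ elements.

Suppose that round $m=2\delta+2$ takes place. Its negative example is zero on all of $J_i$ for some $i<m$. The positive example of round $i$ is zero on all of $J_m$. These two examples disagree on $|J_i|+|J_m|>\delta$ features, a contradiction. ∎

The *spine* of a DT is the path followed by the zero vector. The next lemma moves a test of the spine to the root.

**Lemma 12.** *Let $T$ be a DT of depth at most $d$ for $Y$, and let $f_1,\dots,f_j$ be the features of the first $j$ tests on its spine. If $h(Y_{f_i})\le d-j$ for all $i<j$, then $Y$ has a DT of depth at most $d$ whose root carries the $j$-th of these tests.*

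*Proof.* Perform the $j$-th test first. On each of its two sides, perform the tests $1,\dots,j-1$ in order, as on the spine. The examples that leave the spine at test $i$ belong to $Y_{f_i}$ and are at depth $i+1\le j$, so they can be classified within depth $d$. The remaining examples are at depth $j$. They are classified by the corresponding subtree below the $j$-th test of $T$, which has depth at most $d-j$. ∎

We now define a recursive procedure $\mathrm{SOLVE}(Y,W,d)$. Here $Y\subseteq E$, $W\supseteq U$, and every example of $Y$ is non-zero on all of $W\setminus U$. The procedure returns a DT of depth at most $d$ for $Y$, or a $d$-obstruction contained in $Y$. The initial call is $\mathrm{SOLVE}(E,U,d)$. We use two subroutines.

*Finding a hard subset.* For $S\subseteq Y$, let
$$\eta(S)=\max_{z\notin W}\min(h(S_z),d),$$
where the maximum over the empty set is $0$. By calling $\mathrm{SOLVE}(S_z,W\cup\{z\},d')$ for all $z\notin W$ and $0\le d'<d$, we compute $\eta(S)$ and a set $Q(S)\subseteq S$ with $h(Q(S))\ge\eta(S)$. If $\eta(S)=0$, we take $Q(S)=\emptyset$.

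*Trying a feature $y$.* Suppose that $h(Y)\ge d$. As in Ordyniak and Szeider [2021] and Kobourov *et al.* [2023], we search for a threshold by binary search. Using calls of SOLVE with depth $d-1$ and the same $W$, we find the smallest value $\theta$ with $h(Y[y\le\theta])\ge d$. If $h(Y[y\ge\theta])<d$, then the test $y\le\theta-1$ is the root of a DT of depth at most $d$ for $Y$. Otherwise we obtain $(d-1)$-obstructions $L_y\subseteq Y[y\le\theta]$ and $R_y\subseteq Y[y\ge\theta]$. Every test on $y$ leaves at least one of them unsplit.

**Algorithm 1:** $\mathrm{SOLVE}(Y,W,d)$

1. If $Y$ is uniform, return a leaf. Otherwise, if $d=0$, return a non-uniform pair from $Y$.
2. If $\mathrm{SOLVE}(Y,W,d-1)$ finds a DT, return it.
3. Let $Q_0=Q(Y)$ if $\eta(Y)\ge1$, and let $Q_0$ be a non-uniform pair from $Y$ otherwise.
4. Try all features in $\Phi_1=W\cup\mathrm{nz}(Q_0)$. If a DT is found, return it.
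5. Let $\Phi_2=\Phi_1\cup\bigcup_{y\in\Phi_1}\mathrm{nz}\bigl(Q(L_y)\cup Q(R_y)\bigr)$. Try all features in $\Phi_2\setminus\Phi_1$. If a DT is found, return it.
6. Return $P=Q_0\cup\bigcup_{y\in\Phi_2}(L_y\cup R_y)$.

**Lemma 13.** *The set $P$ returned in Line 6 is a $d$-obstruction.*

*Proof.* All recursive calls have smaller depth, so we may assume that they are correct. Suppose that $T$ is a DT of depth at most $d$ for $P$, and let $f_1,f_2,\dots$ be the features tested on its spine.

Since $Q_0$ is non-uniform, some $f_j$ lies in $\Phi_1$. Choose $j$ minimal. All of $Q_0$ reaches the $j$-th test, so
$$\eta(Y)\le h(Q_0)\le d-j+1.$$
Let $j'\le j$ be minimal with $f_{j'}\in\Phi_2$. Note that $f_i\notin W$ for all $i<j'$.

If $j'<j$, then $\eta(Y)\le d-j'<d$, and so $h(P_{f_i})\le d-j'$ for all $i<j'$. By Lemma 12, the set $P$ has a DT of depth at most $d$ whose root tests $y=f_{j'}$. One child of this root receives all of $L_y$ or all of $R_y$. This is impossible, since both are $(d-1)$-obstructions.

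Hence $j'=j$. Let $y=f_j$, and let $S\in\{L_y,R_y\}$ be a set that the $j$-th test does not split. The set $Q(S)\subseteq S$ is zero on $f_1,\dots,f_{j-1}$, so all of it reaches the same child of the $j$-th test. Therefore $\eta(S)\le h(Q(S))\le d-j<d$.

Now Lemma 12, applied to $S$, gives a DT of depth at most $d$ for $S$ whose root does not split $S$. Thus $h(S)\le d-1$, a contradiction. ∎

*Proof of Theorem 10.* Correctness follows from Lemma 13. Define the *level* of a call as $\rho=r-|W\setminus U|$. By Lemma 11, a call of negative level has a uniform input. Let $\mu_\rho\ge2$ bound the size of the obstructions returned by calls of level $\rho$ and depth at most $d$, with $\mu_{-1}=2$.

In a call of level $\rho\ge0$, the set $Q_0$ and all sets $Q(S)$ have at most $\mu_{\rho-1}$ examples. Hence $|\Phi_1|=O(\mu_{\rho-1})$ and $|\Phi_2|=O(\mu_{\rho-1}^2)$. The sets $L_y$ and $R_y$ come from calls of the same level and smaller depth. By induction on the depth, we can therefore take
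$$\mu_\rho=(C\mu_{\rho-1}^2)^{d+1}$$
for a constant $C$ depending only on $\delta$. This gives $\log\mu_\rho=O(d^{\rho+1})$, and the case $\rho=r$ is the claimed bound on $|P|$.

For the running time, let $K=\mu_{r-1}=2^{O(d^r)}$. Each example lies in at most $2\delta$ of the sets $S_z$. So a call on $Y$ makes calls on sets of total cardinality $O(K^2(d+\log|E|))\cdot|Y|$, where calls on empty sets are skipped. The recursion has depth at most $d$, and the work within one call is polynomial in $K$, $d$, and $\|E\|$. Since $(\log|E|)^d\le2^{d^2}|E|^{O(1)}$ and $r\ge1$, the total time is $2^{O(d^{r+1})}\|E\|^{O(1)}$. ∎

## 5 Conclusion

We have determined, up to an additive constant in the degree, how far the dependence on the depth in the theorem of Eiben *et al.* [2023] can be improved for fixed maximum difference. Over unbounded domains and under the ETH, the answer for $\delta\ge7$ is $2^{d^{\delta/2\pm O(1)}}$. The same expression describes the largest minimal $d$-obstructions, without any complexity assumption.

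The degrees in our upper and lower bounds differ by two for odd $\delta$ and by three for even $\delta$, apart from logarithmic factors. The exact degree remains open. Our lower bounds use large domains and concern depth only, so they make no statement about binary data or about minimizing the size of a DT.

## References

[Chen *et al.*, 2006] Jianer Chen, Xiuzhen Huang, Iyad A. Kanj, and Ge Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[Cygan *et al.*, 2015] Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.

[Eiben *et al.*, 2023] Eduard Eiben, Sebastian Ordyniak, Giacomo Paesani, and Stefan Szeider. Learning small decision trees with large domain. *Proc. IJCAI 2023*, pages 3184–3192, 2023.

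[Gahlawat and Zehavi, 2024] Harmender Gahlawat and Meirav Zehavi. Learning small decision trees with few outliers: A parameterized perspective. *Proc. AAAI 2024*. Full version: arXiv:2505.15648.

[Hyafil and Rivest, 1976] Laurent Hyafil and Ronald L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.

[Impagliazzo *et al.*, 2001] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Kobourov *et al.*, 2023] Stephen G. Kobourov, Maarten Löffler, Fabrizio Montecchiani, Marcin Pilipczuk, Ignaz Rutter, Raimund Seidel, Manuel Sorge, and Jules Wulms. The influence of dimensions on the complexity of computing decision trees. *Proc. AAAI 2023*. Full version: arXiv:2205.07756.

[Komusiewicz *et al.*, 2023] Christian Komusiewicz, Pascal Kunz, Frank Sommer, and Manuel Sorge. On computing optimal tree ensembles. *Proc. ICML 2023*. Full version: arXiv:2306.04423.

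[Ordyniak and Szeider, 2021] Sebastian Ordyniak and Stefan Szeider. Parameterized complexity of small decision tree learning. *Proc. AAAI 2021*, pages 6454–6462, 2021.

[Ordyniak *et al.*, 2026] Sebastian Ordyniak, Giacomo Paesani, Mateusz Rychlicki, and Stefan Szeider. A general theoretical framework for learning smallest interpretable models. *Artificial Intelligence*, 350:104441, 2026.
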